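# Conditional nonparametric variable screening with oracle power in any diverging dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Wang and Zhao (2024) test whether one of $d$ covariates contributes to a nonparametric regression given latent factors. Their null limit theorem requires $d$ to grow faster than the sample size $n$, and the regression function to be estimable faster than $n^{-1/4}$. We construct tests of the same hypothesis that have standard null limits without any smoothness condition. If the fraction of active covariates stays below one half and the loadings are in general position, $d$ may diverge at any rate. The tests are asymptotically equivalent to their oracle versions, which observe the factors. Our main tool is a recursive deconvolution that recovers sample moments of every order involving the unobserved factors, up to an error smaller than $n^{-1/2}$. The conditions on the dimension are sharp. In a one-factor model, oracle power is attainable if and only if $d/n\to\infty$, or $d\to\infty$ and the active fraction is below one half.

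## 1 Introduction

### 1.1 Background

When covariates share latent factors, a covariate can be correlated with the response merely because both depend on the factors. Fan, Wang and Zhao (2024), henceforth FWZ, therefore screen each covariate conditionally on the factors. They estimate the factors by the diversified projection of Fan and Liao (2022), fit a deep network as in Fan and Gu (2024), and test whether a smoothed partial derivative of the fit vanishes.

Their main result, Theorem 3.5, gives normal and chi-square null limits under the condition

$$\delta_{\rm f}+\bar h^{-2}(\nu_n^2+\delta_{\rm f}^2)=o(n^{-1/2}).\tag{1}$$

Here $\delta_{\rm f}$ is the error of the estimated factors and $\bar h$ is a bounded bandwidth. The regression rate $\nu_n$ is $n^{-\kappa/(2\kappa+1)}$ up to logarithms, where $\kappa$ is the dimension-adjusted smoothness.

With non-vanishing idiosyncratic variances, $\delta_{\rm f}\asymp d^{-1/2}$. Thus (1) requires $d\gg n$ and $\kappa>1/2$. All the simulations and applications in FWZ have $d<n$. Their theorem also assumes that a score function is smooth, and that the regression is stable when the factors are replaced by estimates.

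Related work does not remove these restrictions. Inference in linear factor-augmented regression usually assumes $d\gg\sqrt n$ (Bai and Ng, 2006; Beyhum and Striaukas, 2024). Residual covariance tests (Shah and Peters, 2020; Lundborg et al., 2024) observe the conditioning variable, and they can lose their level when a summary replaces it (Thams and Lundborg, 2026).

The closest oracle result that we know is that of Wang, Zhao, Hastie and Owen (2017), for a Gaussian linear model. They identify the effect vector $\beta$ when up to about half of its entries are nonzero. However, they prove oracle efficiency under $\sqrt n\|\beta\|_1/d\to0$. This excludes a positive fraction of effects of size $n^{-1/2}$, which are too small to locate and large enough to bias the test.

### 1.2 Our method and contribution

We test whether the response is orthogonal to centered polynomials in the factors and the candidate covariate. Our contributions are as follows.

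1) **No smoothness.** Theorem 3.2 gives the null limits with no condition on the regression function beyond moments, and with no score or stability condition. For directions linear in the candidate covariate and $d\gg n$, its assumptions follow from those of FWZ together with non-degeneracy. Nonlinear directions need a condition on the conditional moments of one idiosyncratic term, and some such condition is unavoidable (Proposition 3.7).

2) **Any diverging dimension.** Under a majority condition, $d\gg n$ is replaced by $d\to\infty$. The active covariates are unknown. They may enter nonlinearly, interact, and have effects of any size.

3) **Power.** The tests match their oracle versions. If the idiosyncratic term is independent of the factors, every fixed direction is detected at any amplitude $a_n\gg n^{-1/2}$. The guarantee in Section C.6 of FWZ needs an amplitude of order $(\log n/n)^{1/4}$ when the smoothed derivative has mean zero.

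4) **Necessity.** Theorem 3.6 shows that the majority condition and the divergence of $d$ cannot be dropped.

Several ingredients are borrowed. Relying on a model for the covariate instead of the outcome goes back to Robins, Mark and Newey (1992). Products of repeated measurements were used for polynomial regression by Hausman et al. (1991). Robust regression of marginal covariances on loadings is the approach analyzed by Wang et al. (2017).

Fourier estimation of a null location is due to Jin and Cai (2007). Kotekal and Gao (2024) showed that it can be consistent under arbitrary mean shifts of a fraction below one half of Gaussian observations. See also Diakonikolas et al. (2025) for multivariate means, and Wang, Chai and Gao (2026) for Fourier refinement of a pilot estimate. Our kernel is a deconvoluting kernel in the sense of Stefanski and Carroll (1990).

What is new here is the recursion, which recovers nonlinear moments of the latent factors. It must handle estimated loadings, dependent non-Gaussian noise with unknown variances, and errors inherited from earlier steps, which deconvolution amplifies.

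### 1.3 Notations, conventions, and manuscript organization

We write $[d]=\{1,\dots,d\}$, $\mathbb P_n$ for the sample mean, and $\operatorname{ave}_k$ for the average over $k\in[d]$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|V\|_q=(\mathbb E\|V\|^q)^{1/q}$. The data law, $d$ and the tested coordinate $j$ may depend on $n$. The positive constants $c,C$ do not, and they may change between occurrences. Put

$$N=\min(n,d),\qquad \Lambda=\log\log N.$$

Singular matrices are inverted by pseudo-inverses, and ties are broken by a fixed measurable rule.

Section 2 defines the tests, Section 3 states their properties, and Section 4 concludes. The proofs are in Sections A to C.

## 2 Moment estimator and test statistics

### 2.1 The conditional screening problem

Let $(Y_i,F_i,X_i)$, $i\le n$, be independent copies of $(Y,F,X)$, where

$$X=BF+u\in\mathbb R^d,\qquad \mathbb E(u\mid F)=0.$$

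The factor $F\in\mathbb R^r$ is unobserved, $r$ is fixed, and $B$ has rows $b_k^\top$. Put

$$m_0(F,X_j)=\mathbb E[Y\mid F,X_j],\qquad \tau=m_0(F,X_j)-\mathbb E[Y\mid F].$$

We test $H_0:\tau=0$ almost surely. The null hypothesis of FWZ, $\partial m_0/\partial x_j\equiv0$, implies $H_0$.

### 2.2 Initial estimator through diversified projection

Let $W$ be a fixed $d\times r$ projection matrix with rows $w_k^\top$. Remark A.2 covers an overestimated number of factors. For $\mathcal A\subset[d]$, define

$$\widetilde F=|\mathcal A|^{-1}\sum_{k\in\mathcal A}w_kX_k .$$

Our tests depend mainly on the sample means of finitely many monomials

$$g(y,x,f)=y^\iota x^l f_{a_1}\cdots f_{a_m},\qquad \iota\in\{0,1\},\quad a_1\le\dots\le a_m,\tag{2}$$

evaluated at $(Y,X_j,F)$. We estimate each mean by a number $\widehat{\mathbb P}g$ and extend $\widehat{\mathbb P}$ linearly to polynomials.

The *plug-in estimator* takes $\mathcal A=[d]$ and $\widehat{\mathbb P}g=\mathbb P_ng(Y,X_j,\widetilde F)$. Its bias can be of order $d^{-1/2}$.

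### 2.3 Correcting the moments

For the *corrected estimator*, draw $\mathcal A$ uniformly among subsets of size $\lceil\sqrt d\rceil$, independently of the data. Put

$$\widetilde b_k=(\mathbb P_n\widetilde F\widetilde F^\top)^{-1}\mathbb P_n\widetilde FX_k,\qquad \widetilde u_k=X_k-\widetilde b_k^\top\widetilde F .$$

For any variable $U$,

$$\mathbb P_n[UX_k]=b_k^\top\mathbb P_n[UF]+\mathbb P_n[Uu_k],\qquad k\in[d].$$

We read this as a regression across coordinates, with coefficient $\mathbb P_n[UF]$. The errors are nearly Gaussian, and they are centered at the inactive coordinates. Solving the regression trades one observed covariate for one latent factor.

**One step.** For $h>0$ and $\sigma\ge0$, let

$$K_{h,\sigma}(x)=\int_{-1}^1(1-|\omega|)\cos(\omega x/h)\,e^{\omega^2\sigma^2/(2h^2)}\,d\omega .$$

Given responses $y_k$, scales $\widehat\sigma_k$ and a bandwidth $h$, proceed as follows.

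(a) Let $\check\gamma$ maximize $\#\{k:\sqrt n|y_k-\widetilde b_k^\top z|\le\Lambda\}$ over $z\in\mathbb R^r$. Let $\mathcal B$ be the closed ball with center $\check\gamma$ and radius $\Lambda^2/\sqrt n$.

(b) Put $\widehat Q(z)=\operatorname{ave}_kK_{h,\widehat\sigma_k}\{\sqrt n(y_k-\widetilde b_k^\top z)\}$.

(c) Return the mean of the probability density on $\mathcal B$ proportional to $\{\widehat Q(z)-\max_{\mathcal B}\widehat Q+h\}_+$.

We use a mean in (c) because it is stable under perturbations of $\widehat Q$, whereas a maximizer need not be.

**The recursion.** Fix a monomial (2). For $0\le t\le m$ and $\mathbf k\in[d]^{m-t}$, put

$$Z_{t,\mathbf k}=Y^\iota X_j^l\,F_{a_1}\cdots F_{a_t}\,X_{k_1}\cdots X_{k_{m-t}}.$$

Start from the observable $\widehat M_{0,\mathbf k}=\mathbb P_nZ_{0,\mathbf k}$. For $t\ge1$ and $\mathbf k\in[d]^{m-t}$, let

$$U=Y^\iota X_j^l\,F_{a_1}\cdots F_{a_{t-1}}\,X_{k_1}\cdots X_{k_{m-t}},\tag{3}$$

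so that $Z_{t-1,(\mathbf k,k)}=UX_k$ and $Z_{t,\mathbf k}=UF_{a_t}$. Let $\widetilde U$ be (3) with $\widetilde F$ in place of $F$. Let $\widehat U$ be the least squares residual of $\widetilde U$ on $\widetilde F$. Apply (a)–(c) with

$$y_k=\widehat M_{t-1,(\mathbf k,k)},\qquad \widehat\sigma_k^2=\min\{\Lambda,\ \mathbb P_n(\widehat U\widetilde u_k)^2-(\mathbb P_n\widehat U\widetilde u_k)^2\},\qquad h=h_t=\frac{\Lambda^t}{\sqrt{\log N}}.$$

Let $\widehat M_{t,\mathbf k}$ be coordinate $a_t$ of the output. Finally, set $\widehat{\mathbb P}g=\widehat M_{m,\emptyset}$. The procedure uses neither the active set nor its size.

### 2.4 Final test statistics

Fix integers $p,D\ge1$, and let $\varphi_D(f)$ list the monomials in $f$ of degree at most $D$. With either version of $\widehat{\mathbb P}$, define

$$\widehat b=(\widehat{\mathbb P}ff^\top)^{-1}\widehat{\mathbb P}fx,\qquad \widehat\lambda_l=\widehat{\mathbb P}(x-\widehat b^\top f)^l,\qquad \widehat\mu=\varphi_D^\top(\widehat{\mathbb P}\varphi_D\varphi_D^\top)^{-1}\widehat{\mathbb P}\varphi_Dy,$$

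$$\widehat\psi(f,x)=\Big(\varphi_{D-1}(f)\{(x-\widehat b^\top f)^l-\widehat\lambda_l\}\Big)_{l=1}^p\in\mathbb R^J .$$

The score and its variance estimator are

$$\widehat\eta=\widehat{\mathbb P}[(y-\widehat\mu)\widehat\psi],\qquad \widehat V=\mathbb P_n\big[\{Y-\widehat\mu(\widetilde F)\}^2\,(\widehat\psi\widehat\psi^\top)(\widetilde F,X_j)\big].$$

The directional statistic and the square statistic are

$$\widehat T=\frac{\sqrt n\,\widehat{\mathbf c}^\top\widehat\eta}{(\widehat{\mathbf c}^\top\widehat V\widehat{\mathbf c})^{1/2}},\qquad \widehat\chi^2=n\,\widehat\eta^\top\widehat V^{-1}\widehat\eta .$$

The direction $\widehat{\mathbf c}$ may be fixed or estimated. We only require $\widehat{\mathbf c}-\mathbf c_n=o_P(1)$ for non-random vectors with $c\le\|\mathbf c_n\|\le C$.

The *oracle* quantities $\eta^*$ and $V^*$ are given by the same formulas, with the true $F$ and the true sample means.

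## 3 Theoretical properties of estimators and tests

### 3.1 Recovery of the oracle moments

**Assumption 3.1 (Data generating process and projection).**

(i) For each $q\ge1$, $\|Y\|_q+\|F\|_q+\max_k\|u_k\|_q\le C_q$. Also $\max_k\|b_k\|\le C$ and $\mathbb EFF^\top\succeq cI$.

(ii) $\sum_{k,l}|\mathbb Eu_ku_l|\le Cd_u$, where $1\le d_u\le d$.

(iii) $\max_k\|w_k\|\le C$, and the singular values of $H=d^{-1}W^\top B$ are at least $c$.

Put $\delta_{\rm f}=\sqrt{d_u}/d$. Parts (ii) and (iii) are assumed by FWZ. Part (i) follows from their boundedness and sub-Gaussian conditions once $\mathbb EFF^\top\succeq cI$.

**Assumption 3.2 (Inactive majority).** There is a set $\mathcal S\subset[d]$ with $|\mathcal S|\le s$. There are neighborhoods $\mathcal N_k\ni k$ of size at most $d^{1/3}$, with $l\in\mathcal N_k$ if and only if $k\in\mathcal N_l$. With $\mathcal G_k=\sigma(F,\,u_l:l\notin\mathcal N_k)$, the following hold for constants $c_0,\varepsilon>0$.

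(i) For $k\notin\mathcal S$,
$$\|\mathbb E[u_k\mid\mathcal G_k]\|_2+\|\mathbb E[Yu_k\mid\mathcal G_k]\|_2\le C(n\log N)^{-1/2}.$$

(ii) For every unit vector $v$, at least $2s+\varepsilon d$ indices satisfy $|b_k^\top v|\ge c_0$.

The left side in (i) is zero, with $\mathcal N_k=\{k\}$, if the $u_k$ are independent given $F$ and $\mathbb E[Y\mid F,X]$ is any function of $(F,X_{\mathcal S})$. The neighborhoods permit local dependence.

If $r=1$ and all $|b_k|\ge c_0$, then (ii) says that $s/d\le(1-\varepsilon)/2$. For general $r$, suppose the loadings are drawn independently from a fixed bounded law with a density. Then (ii) holds with probability tending to one whenever $\limsup s/d<1/2$, by the uniform law of large numbers for slabs.

We work under either of two conditions.

- **(A)** $\delta_{\rm f}=o(n^{-1/2})$, and the plug-in estimator is used.
- **(B)** $d\to\infty$, Assumption 3.2 holds, and the corrected estimator is used.

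The factor is defined only up to an invertible linear map. By Lemma A.1, we may and do choose the version for which

$$\mathbb E[\widetilde F(F-\widetilde F)^\top]=0,\qquad \|\widetilde F-F\|_2\le C\delta,\tag{4}$$

where $\delta=\delta_{\rm f}$ under (A) and $\delta=d^{-1/5}$ under (B). Under (B) we argue conditionally on $\mathcal A$, on the event of that lemma.

**Theorem 3.1.** Let Assumption 3.1 hold. For every fixed monomial (2), whether or not $H_0$ is true,

$$\sqrt n\,\{\widehat{\mathbb P}g-\mathbb P_ng(Y,X_j,F)\}=\begin{cases}O_P(\sqrt n\,\delta_{\rm f})&\text{under (A)},\\[2pt] O_P\big((\log\log N)^m/\sqrt{\log N}\big)&\text{under (B)}.\end{cases}$$

The proof is in Section C.1. Both bounds are $o_P(1)$. The second applies, for example, to $d=\lceil\log n\rceil$, where the individual factors are estimated only at a logarithmic rate.

### 3.2 Properties of the conditional screening tests

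Let $\mu(F)$ be the $L_2$ projection of $Y$ on the span of $\varphi_D(F)$, and let $\lambda_l=\mathbb Eu_j^l$. Define

$$R=Y-\mu(F),\qquad \psi=\big(\varphi_{D-1}(F)(u_j^l-\lambda_l)\big)_{l=1}^p,\qquad \eta=\mathbb E[\tau\psi],\qquad V=\mathbb E[R^2\psi\psi^\top].$$

**Assumption 3.3 (Candidate covariate and non-degeneracy).**

(i) $\mathbb E[u_j^l\mid F]=\lambda_l$ for $l\le p$.

(ii) $\mathbb E[\varphi_D(F)\varphi_D(F)^\top]\succeq cI$ and $V\succeq cI$.

For $p=1$, part (i) is already part of the model. It holds for every $p$ if $u_j$ and $F$ are independent. FWZ assume this independence when they verify their stability condition in their Lemma B.5.

**Theorem 3.2 (Null limits).** Suppose that Assumptions 3.1 and 3.3 hold, together with (A) or (B). Under $H_0$,

$$\sqrt n\,\widehat\eta=\frac1{\sqrt n}\sum_{i=1}^nR_i\psi_i+o_P(1),\qquad \widehat T\to_d\mathcal N(0,1),\qquad \widehat\chi^2\to_d\chi^2_J .$$

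The proof is in Section C.2. The polynomial $\mu$ need not approximate $m_0$, which may be discontinuous and may change with $n$. The theorem holds along every sequence of laws and coordinates. Hence the convergence is uniform over all laws and coordinates that satisfy the assumptions with given constants.

**Theorem 3.3 (Power).** Suppose that Assumptions 3.1 and 3.3 hold, together with (A) or (B).

(i) $\sqrt n(\widehat\eta-\eta^*)=o_P(1)$ and $\widehat V-V^*=o_P(1)$, whether or not $H_0$ is true.

(ii) If $\|\tau\|_2\to0$, then $\sqrt n\,V^{-1/2}(\widehat\eta-\eta)\to_d\mathcal N(0,I_J)$. If also $\sqrt n\|\eta\|=O(1)$, then
$$\widehat T-\sqrt n\,\mathbf c_n^\top\eta/(\mathbf c_n^\top V\mathbf c_n)^{1/2}\to_d\mathcal N(0,1).$$

(iii) If $\sqrt n\|\eta\|\to\infty$, then $\widehat\chi^2\to\infty$ in probability.

The three statistics of FWZ share one null expansion, $n^{-1/2}\sum_i\epsilon_i\alpha_{0,i}$. Here $\epsilon=Y-m_0(F,X_j)$ and $\alpha_0$ is their score function. The next result shows that polynomial directions approximate any such expansion and also give an omnibus test.

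**Corollary 3.4.** Let $u_j$ be independent of $F$. Suppose that the assumptions of Theorem 3.3 hold for every $p$ and $D$, with constants depending on $(p,D)$.

(i) There is a sequence $D_n\to\infty$, depending only on the constants and on $(d,d_u,s)$, with the following property. Reject if, for some $p=D\le D_n$, $\widehat\chi^2$ is significant at level $2^{-D}\alpha$. This test has asymptotic size at most $\alpha$, uniformly. Its power tends to one if $(F,u_j)$ has a fixed law with bounded support and $\tau=a_n\tau_0(F,u_j)$, where $\tau_0\ne0$ is fixed and $\sqrt n|a_n|\to\infty$.

(ii) Let $H_0$ hold. Let $(Y,F,u_j)$ have a fixed law, with $F$, $u_j$ and $\mathbb E[\epsilon^2\mid F,u_j]$ bounded. For every $\alpha_0\in L_2(F,u_j)$ with $\mathbb E[\alpha_0\mid F]=0$, and every $\varrho>0$, there are $p$, $D$ and $\mathbf c$ such that $\|R\,\mathbf c^\top\psi-\epsilon\alpha_0\|_2<\varrho$.

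A network fit can also be added, by the power enhancement device of Fan, Liao and Yao (2015). This does not require independence. Let $\Delta$ be the smoothed derivative of $m_0$ on the interior set, as defined by FWZ, and let $\Delta=0$ outside that set. Suppose that $|\Delta|\le M$. Let $\widehat\Delta$ be an estimator trained on the first half of the sample and truncated at $\pm M$.

**Proposition 3.5.** Suppose that $\|\widehat\Delta-\Delta\|_{L_2(\mathbb P)}=O_P(\rho_n)$ with $\rho_n\ge n^{-1/2}$, and let $\ell_n/\rho_n\to\infty$. Modify any of our tests so that it also rejects when the mean of $\widehat\Delta^2$ over the second half exceeds $\ell_n^2$. When $\Delta=0$, the rejection probability changes by $o(1)$. When $\|\Delta\|_2\ge3\ell_n$, it tends to one.

Theorem 3.1 and Lemma A.1 of FWZ state this premise for their network estimator, with $\rho_n=\bar h^{-1}(\nu_n+\delta_{\rm f})$ and any $\kappa>0$. Under (1), this rate is $o(n^{-1/4})$.

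### 3.3 Necessity of the conditions

Consider the submodel in which $B$ is known, $F$, $u$ and $\epsilon^*$ are independent standard Gaussian, and

$$Y=\gamma^\top F+\beta^\top u+\sigma\epsilon^*,\qquad \|\beta\|_0\le s,\quad \|\gamma\|\le1,\quad\|\beta\|\le1,\quad 1\le\sigma\le2.\tag{5}$$

Here $\partial m_0/\partial x_j=\beta_j$. Put $\sigma_Y^2=\operatorname{Var}(Y\mid F,X_j)$. If $F$ is observed, the one-sided $t$-test has asymptotic power $\Phi(a/\sigma_Y-z_{1-\alpha})$ at $\beta_j=a/\sqrt n$.

We say that a sequence of tests *attains oracle power* if its size over (5) is at most $\alpha+o(1)$ and, for each $a>0$, its power at $\beta_j=a/\sqrt n$ is uniformly at least this value minus $o(1)$.

**Theorem 3.6.**

(i) Suppose that $b_j^\top v=1$ and that $Bv$ has at most $2s$ nonzero entries. For $0<a\le1/\max(\|v\|,\|Bv\|)$, there are two members of (5), with $\beta_j=0$ and $\beta_j=a$, under which $(Y,X)$ has the same law.

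(ii) Let $r=1$, $b_k\equiv1$ and $s=\lceil\pi d\rceil$, with $\pi\in(0,1]$ fixed. Oracle power is attainable if and only if

$$d/n\to\infty,\qquad\text{or}\qquad d\to\infty\ \text{ and }\ \pi<1/2 .$$

The proof is in Section C.4. Part (i) explains the count $2s$ in Assumption 3.2(ii). It also shows that $d\gg n$ cannot be relaxed when the other covariates are unrestricted.

Finally, without smoothness, the condition $\mathbb E(u\mid F)=0$ alone does not give power in nonlinear directions. The argument follows the idea of Shah and Peters (2020).

**Proposition 3.7.** Let $F$ be uniform on $[0,1]$. Let $u_j$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $\epsilon^*$ and the other $u_k$ be standard Gaussian, with all these variables independent, and let $Y=u_j^2+\epsilon^*$. A test that has level $\alpha$ at every null law with $\mathbb E(u\mid F)=0$ and the same marginal laws of $Y$, $F$ and $u$ has power at most $\alpha$ against this alternative, even if $F$ is observed.

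## 4 Conclusion and further work

Conditional screening at the $n^{-1/2}$ scale requires no smoothness of the regression function. It requires $d\gg n$ only when the inactive covariates fail to form a majority in the sense of Assumption 3.2.

Our results have three limits. First, they concern new statistics. The FWZ statistics remain useful for nonlinear directions when (1) holds and Assumption 3.3(i) fails. Second, the approximation under (B) is logarithmically slow, as is the minimax rate $(\log d)^{-1/2}$ in the location problem of Kotekal and Gao (2024). Our tuning is chosen for the proof, and we make no claim about finite-sample performance. Third, we do not treat $s/d\uparrow1/2$, or familywise error control over all $d$ coordinates.

## A Miscellaneous results

**Lemma A.1.** Let Assumption 3.1 hold, together with (A) or (B). With probability tending to one over $\mathcal A$, there is a matrix $G$ with $\|G\|+\|G^{-1}\|\le C$ such that $GF$ satisfies (4). Moreover, $S=\mathbb E\widetilde F\widetilde F^\top\succeq cI$.

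*Proof.* Write $\widetilde F=H_{\mathcal A}F+\bar u$, where $H_{\mathcal A}$ and $\bar u$ are the averages of $w_kb_k^\top$ and $w_ku_k$ over $\mathcal A$. If $\mathcal A=[d]$, then $H_{\mathcal A}=H$ and $\|\bar u\|_2\le C\delta_{\rm f}$.

For a random set of size $q=\lceil\sqrt d\rceil$, the expectation of $\|H_{\mathcal A}-H\|^2$ is at most $C/q$. The expectation of $\|\bar u\|_2^2$ over $\mathcal A$ is at most

$$Cq^{-2}\Big\{\frac qd\sum_k\mathbb Eu_k^2+\frac{q^2}{d^2}\sum_{k\ne l}|\mathbb Eu_ku_l|\Big\}\le C/q .$$

By Markov's inequality, with probability tending to one, $\|\bar u\|_2\le d^{-1/5}$ and $\|H_{\mathcal A}^{-1}\|\le C$.

Let $\Sigma_F=\mathbb EFF^\top$. Since $\mathbb E\bar uF^\top=0$, we have $S=H_{\mathcal A}\Sigma_FH_{\mathcal A}^\top+\mathbb E\bar u\bar u^\top\succeq cI$. Take $G=SH_{\mathcal A}^{-\top}\Sigma_F^{-1}$. Then $\mathbb E\widetilde F(GF)^\top=S$ and $G=H_{\mathcal A}+O(\delta^2)$, which gives (4). ∎

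Replacing $(F,B)$ by $(GF,BG^{-1})$ changes only the constants in the assumptions. It changes $\psi$ by a bounded linear map with bounded inverse.

Say that a variable has *bounded moments* if each of its moments is bounded, uniformly in $n$ and in any indices. The variables $X_k$ and $\widetilde F$ have bounded moments. By (4) and the Cauchy–Schwarz inequality, for any such variable $\Xi$ and any fixed $q\ge1$,

$$\mathbb E\big[|\Xi|\,\|\widetilde F-F\|^q\big]\le C\delta.\tag{6}$$

**Remark A.2 (Unknown number of factors).** Suppose, as in FWZ, that $W$ has $\bar r\ge r$ columns and that $H$ has $r$ singular values bounded below. On an independent pre-training sample of size $n_0\to\infty$, the second moment matrix of $d^{-1}W^\top X$ equals $H\Sigma_FH^\top+O_P(n_0^{-1/2}+d^{-1})$. Let $O$ collect its eigenvectors with eigenvalues above $\min(n_0,d)^{-1/4}$. By Weyl's inequality, with probability tending to one, $O$ has $r$ columns and $O^\top H\Sigma_FH^\top O\succeq cI$. Thus $WO$ satisfies Assumption 3.1(iii).

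## B Supporting details and preliminary proofs for Section 3

Throughout this section, Assumption 3.1 and (B) hold.

### B.1 Negligible families

We consider families of random variables indexed by $k$, $\mathbf k$ or $(\mathbf k,k)$. Draw the index uniformly and independently of the data.

- An event is *typical* if it fails with probability at most $N^{-c}$, for some $c>0$ and all large $n$.
- A family $\xi$ is *negligible* if $\{\|\xi\|\le N^{-c}\}$ is typical for some $c>0$. Equivalently, $\mathbb E\min(1,\|\xi\|)\le N^{-c'}$ for some $c'>0$.
- A family $\zeta$ is *moderate* if $\{\|\zeta\|\le N^{c}\}$ is typical for every $c>0$.

We use the following consequences of the definitions and Markov's inequality. A family with $\mathbb E\|\zeta\|\le N^{o(1)}$ is moderate. Sums and products of moderate families are moderate. Sums and square roots of negligible families are negligible, and so is the product of a negligible family and a moderate one. Changes outside a typical event affect neither property. Finally, if $\xi_{\mathbf k,k}$ is negligible, then $\operatorname{ave}_k\min(1,\|\xi_{\mathbf k,k}\|)$ is a negligible family in $\mathbf k$.

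### B.2 Bounds on the stochastic terms

Let $K=K_{1,0}$, so that $K(x)=2(1-\cos x)/x^2$. This function is Lipschitz, and

$$\max(0,\,1-x^2/12)\le K(x)\le\min(1,\,4/x^2).\tag{7}$$

**Lemma B.1.** Let $\Xi$ have bounded moments. Put $\xi_k=\sqrt n(\mathbb P_n-\mathbb E)[\Xi u_k]$ and $\sigma_k^2=\operatorname{Var}(\Xi u_k)$.

(i) $\operatorname{ave}_k(\mathbb E\,\Xi u_k)^2\le Cd^{-1/4}$.

(ii) For non-random $x_k\in\mathbb R$ and $h\ge h_1$, uniformly in these quantities,
$$\mathbb E\Big|\operatorname{ave}_k\{K_{h,\sigma_k}(x_k+\xi_k)-K(x_k/h)\}\Big|^2\le N^{-1/4+o(1)} .$$

(iii) There is a constant $L$ such that, typically, at most $\varepsilon d/8$ indices have $|\xi_k|>3L$.

*Proof.* Let $\Gamma=\mathbb E[\Xi^2uu^\top]$. Since $\Xi^2\le d^{1/4}+d^{-1/4}\Xi^4$,

$$\Gamma\preceq d^{1/4}\,\mathbb Euu^\top+d^{-1/4}\,\mathbb E[\Xi^4uu^\top].$$

By Assumption 3.1, $\|\mathbb Euu^\top\|_{\rm F}\le C\sqrt d$. The Frobenius norm of $\mathbb E[\Xi^4uu^\top]$ is at most its trace, which is at most $Cd$. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\Gamma\|_{\rm F}\le Cd^{3/4}$.

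Both $(\mathbb E\,\Xi u)(\mathbb E\,\Xi u)^\top$ and $\operatorname{Cov}(\Xi u)$ are dominated by $\Gamma$. This gives (i). It also shows that $\sigma_{kl}=\operatorname{Cov}(\xi_k,\xi_l)$ satisfies $\operatorname{ave}_{k,l}|\sigma_{kl}|\le Cd^{-1/4}$.

Let $\xi$ be $\xi_k$, $\xi_l$ or $\xi_k-\xi_l$. Replacing its summands one at a time by Gaussian variables gives

$$|\mathbb Ee^{i\omega\xi}-e^{-\omega^2\operatorname{Var}(\xi)/2}|\le C|\omega|^3/\sqrt n .$$

Put $\zeta_k=e^{i\omega\xi_k}-e^{-\omega^2\sigma_k^2/2}$. Expand $\zeta_k\bar\zeta_l$, and use $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$. This gives $|\mathbb E\zeta_k\bar\zeta_l|\le\omega^2|\sigma_{kl}|+C|\omega|^3/\sqrt n$. Hence, for non-random complex numbers with $|z_k|\le1$,

$$\mathbb E|\operatorname{ave}_kz_k\zeta_k|^2\le C(1+|\omega|^3)N^{-1/4}.\tag{8}$$

The average in (ii) is the real part of

$$\int_{-1}^1(1-|\omega|)\operatorname{ave}_k e^{i\omega x_k/h+\omega^2\sigma_k^2/(2h^2)}\big\{e^{i\omega\xi_k/h}-e^{-\omega^2\sigma_k^2/(2h^2)}\big\}\,d\omega .$$

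The $\sigma_k$ are bounded, and $(1+h^{-3})e^{C/h^2}\le N^{o(1)}$ for $h\ge h_1$. So (ii) follows from (8) and Minkowski's inequality.

Similarly, for fixed $L$, (8) shows that $\operatorname{ave}_kK(\xi_k/L)-\operatorname{ave}_k\mathbb EK(\sigma_k\mathcal Z/L)$ is negligible, where $\mathcal Z$ is standard normal. By (7),

$$\operatorname{ave}_k1\{|\xi_k|>3L\}\le2\operatorname{ave}_k\{1-K(\xi_k/L)\}\le C/L^2+\text{a negligible term}.$$

A large constant $L$ gives (iii). ∎

### B.3 The effect of estimated loadings and scales

For $U$ in (3), define

$$\gamma=\mathbb E[UF],\qquad\gamma^*=\mathbb P_n[UF],\qquad\bar U=U-\gamma^\top S^{-1}\widetilde F,\qquad\sigma_k^2=\operatorname{Var}(\bar Uu_k).$$

We suppress the dependence on $\mathbf k$. The variables $U$ and $\bar U$ have bounded moments.

**Lemma B.2.** The following families are negligible:

$$\widetilde b_k-b_k,\qquad \sqrt n\{\mathbb P_n[UX_k]-\widetilde b_k^\top\gamma^*-\mathbb P_n[\bar Uu_k]\},\qquad \widehat\sigma_k-\sigma_k .$$

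*Proof.* Let $\widehat S=\mathbb P_n\widetilde F\widetilde F^\top$. Since $\mathbb E\|\widehat S-S\|\le C/\sqrt n$ and $S\succeq cI$, both $\widehat S^{-1}$ and $\sqrt n(\widehat S^{-1}-S^{-1})$ are moderate. We have

$$\widetilde b_k-b_k=\widehat S^{-1}\mathbb P_n[\widetilde F(F-\widetilde F)^\top]b_k+\widehat S^{-1}\mathbb P_n[\widetilde Fu_k].$$

By (4) and (6), $\sqrt n\,\mathbb P_n[\widetilde F(F-\widetilde F)^\top]$ is centered with second moment $O(\delta)$, so it is negligible. By Lemma B.1(i) and Chebyshev's inequality, $\mathbb P_n[\widetilde Fu_k]$ is negligible. Therefore both $\widetilde b_k-b_k$ and

$$\sqrt n\{\widetilde b_k-b_k-S^{-1}\mathbb P_n[\widetilde Fu_k]\}$$

are negligible. Next,

$$\mathbb P_n[UX_k]-\widetilde b_k^\top\gamma^*=\mathbb P_n[Uu_k]-(\widetilde b_k-b_k)^\top\gamma-(\widetilde b_k-b_k)^\top(\gamma^*-\gamma).$$

Since $\sqrt n(\gamma^*-\gamma)$ is moderate, the second claim follows.

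For the third claim, $|\widetilde U-U|$ is at most $\|\widetilde F-F\|$ times a variable with bounded moments. By (6), $\mathbb P_n(\widetilde U-U)^4$ and $\mathbb P_n[\widetilde U\widetilde F]-\gamma$ are negligible. Hence $\mathbb P_n(\widehat U-\bar U)^4$ is negligible. So is $\mathbb P_n(\widetilde u_k-u_k)^4$, because

$$\widetilde u_k-u_k=b_k^\top(F-\widetilde F)-(\widetilde b_k-b_k)^\top\widetilde F.$$

By the Cauchy–Schwarz inequality, $\mathbb P_n(\widehat U\widetilde u_k-\bar Uu_k)^2$ is negligible. Its square root bounds the difference between the sample standard deviations of $\widehat U\widetilde u_k$ and $\bar Uu_k$. The sample variance of $\bar Uu_k$ is within $C/\sqrt n$ of $\sigma_k^2$ in $L_1$. Finally, truncation at $\Lambda$ cannot increase the error once $\Lambda\ge\max_k\sigma_k^2$. ∎

## C Proofs of main theorems and additional results for Section 3

### C.1 Proof of Theorem 3.1

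Under (A), (6) gives $\mathbb E|g(Y,X_j,\widetilde F)-g(Y,X_j,F)|\le C\delta_{\rm f}$, which proves the claim.

Under (B), we prove by induction on $t$ that

$$\sqrt n(\widehat M_{t,\mathbf k}-\mathbb P_nZ_{t,\mathbf k})=\theta_{t,\mathbf k}+\text{a negligible family},\qquad \max_{\mathbf k}|\theta_{t,\mathbf k}|\le C_th_t,\tag{9}$$

where the $\theta_{t,\mathbf k}$ are **non-random**. The case $t=m$ is the theorem. Non-randomness is essential. It lets the next step treat the inherited error as a mean shift, which deconvolution does not amplify.

For $t=0$, the left side of (9) is zero, and we put $h_0=1/\sqrt{\log N}$. Assume (9) at level $t-1$, and write $h=h_t$. All bounds below hold for large $n$, and the constants do not depend on $\mathbf k$.

**Step 1: the mean shifts.** Put

$$\xi_k=\sqrt n(\mathbb P_n-\mathbb E)[\bar Uu_k],\qquad \beta_k=\sqrt n\,\mathbb E[\bar Uu_k]+\theta_{t-1,(\mathbf k,k)} .$$

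By the induction hypothesis and Lemma B.2,

$$\sqrt n(y_k-\widetilde b_k^\top\gamma^*)=\beta_k+\xi_k+e_k,\tag{10}$$

where the family $e_k$, indexed by $(\mathbf k,k)$, is negligible.

Let $\mathcal I$ consist of those $k\notin\mathcal S$ for which $\mathcal N_k$ is disjoint from $\mathcal A\cup\{j,k_1,\dots,k_{m-t}\}$. By symmetry of the neighborhoods,

$$s':=d-|\mathcal I|\le s+(|\mathcal A|+m)d^{1/3}\le s+\varepsilon d/8 .$$

For $k\in\mathcal I$, we can write $\bar U=YU_1+U_2$, where $U_1$ and $U_2$ are $\mathcal G_k$-measurable with bounded moments. Assumption 3.2(i) then gives $\sqrt n|\mathbb E\bar Uu_k|\le Ch_0$. Hence

$$|\beta_k|\le Ch_{t-1}=Ch/\Lambda,\qquad k\in\mathcal I.\tag{11}$$

From now on, we use the coordinates $v=\sqrt n(z-\gamma^*)$.

**Step 2: the pilot.** Let $\mathcal E$ be the set of indices with $|\xi_k|>3L$, $|e_k|>1$ or $\|\widetilde b_k-b_k\|>c_0/2$. By Lemmas B.1(iii) and B.2, the event $|\mathcal E|\le\varepsilon d/4$ is typical. We work on this event.

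By (10) and (11), the inequality in step (a) of Section 2.3 holds at $z=\gamma^*$ for every $k\in\mathcal I\setminus\mathcal E$. The complement of this set has at most $s+3\varepsilon d/8$ elements. By the definition of $\check\gamma$, the inequality fails at $\check\gamma$ for at most that many indices. The two exceptional sets together have fewer than $2s+\varepsilon d$ elements.

Let $\check v=\sqrt n(\check\gamma-\gamma^*)$. By Assumption 3.2(ii), some $k$ outside both sets has $|b_k^\top\check v|\ge c_0\|\check v\|$. For this $k$,

$$(c_0/2)\|\check v\|\le|\widetilde b_k^\top\check v|\le2\Lambda .$$

Thus, typically,

$$\{\|v\|\le\Lambda^2/2\}\subset\mathcal B\subset\{\|v\|\le2\Lambda^2\}.\tag{12}$$

**Step 3: the population criterion.** Let

$$Q(v)=\operatorname{ave}_kK\{(\beta_k-b_k^\top v)/h\}.$$

By (7) and (11), $Q(0)\ge1-s'/d-\varepsilon/8$.

Choose a constant $L'$ with $16/(c_0L')^2\le\varepsilon/8$, and let $\|v\|\ge L'h$. At least $2s+\varepsilon d-s'\ge s'+3\varepsilon d/4$ indices in $\mathcal I$ have $|b_k^\top v|\ge c_0\|v\|$. For these indices, $|\beta_k-b_k^\top v|/h\ge c_0L'/2$, so the summand is at most $\varepsilon/8$. All other summands are at most one. Therefore

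$$Q(v)\le1-s'/d-5\varepsilon/8\le Q(0)-\varepsilon/2 .$$

Since $h\to0$, the function $w=(Q-\max Q+h)_+$ is supported in $\{\|v\|\le L'h\}$. Its centroid $\bar v=\int vw/\int w$ is non-random and satisfies $\|\bar v\|\le L'h$.

The function $Q$ has Lipschitz constant $C/h$. So $w\ge h/2$ on a ball of radius $ch^2$ around a maximizer of $Q$, and

$$\textstyle\int w\ge ch^{2r+1}.\tag{13}$$

**Step 4: uniform approximation.** We show that

$$E_n=\sup_{\|v\|\le2\Lambda^2}|\widehat Q(\gamma^*+v/\sqrt n)-Q(v)|$$

is negligible. Since $\Lambda/h^2\le\log N/\Lambda$, the function $(x,\sigma)\mapsto K_{h,\sigma}(x)$ and its first derivatives are bounded by $N^{o(1)}$ on $\mathbb R\times[0,\sqrt\Lambda]$. Put

$$Q^\circ(v)=\operatorname{ave}_kK_{h,\sigma_k}(\beta_k+\xi_k-b_k^\top v).$$

By (10), uniformly over $\|v\|\le2\Lambda^2$,

$$|\widehat Q(\gamma^*+v/\sqrt n)-Q^\circ(v)|\le N^{o(1)}\operatorname{ave}_k\min\{1,\ |e_k|+2\Lambda^2\|\widetilde b_k-b_k\|+|\widehat\sigma_k-\sigma_k|\}.$$

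The right side is negligible by Lemma B.2.

Now take an $N^{-1/(8r)}$-net of the ball, with at most $N^{1/8+o(1)}$ points. The $\beta_k$ are non-random, so Lemma B.1(ii) applies at each point. The maximum of $|Q^\circ-Q|^2$ over the net therefore has expectation at most $N^{-1/8+o(1)}$. Both $Q^\circ$ and $Q$ have Lipschitz constant $N^{o(1)}$. Hence $E_n$ is negligible.

**Step 5: the output.** Let $\widehat w$ be the unnormalized density in step (c), in the coordinates $v$. On the event (12), $\mathcal B$ contains the support of $w$, and $|\widehat w-w|\le2E_n$ on $\mathcal B$. Since $\int(v-\bar v)w=0$, (13) gives

$$\Big\|\int_{\mathcal B}(v-\bar v)\widehat w\Big\|\le C\Lambda^{2r+2}E_n,\qquad \int_{\mathcal B}\widehat w\ge ch^{2r+1}-C\Lambda^{2r}E_n .$$

The last bound is typically at least $ch^{2r+1}/2$, and $\Lambda^{2r+2}h^{-2r-1}\le N^{o(1)}$. So the output, in the coordinates $v$, is $\bar v$ plus a negligible family. Coordinate $a_t$ of $\gamma^*$ is $\mathbb P_nZ_{t,\mathbf k}$. Thus (9) holds with $\theta_{t,\mathbf k}=\bar v_{a_t}$ and $C_t=L'$. ∎

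### C.2 Proofs of Theorems 3.2 and 3.3

Let $\vartheta$ collect the loading $b$, the coefficients of $\mu$, and $\lambda_1,\dots,\lambda_p$. Let $g_\vartheta$ be the vector $(y-\mu)\psi$ at these parameter values. It is a finite linear combination of monomials (2), with coefficients polynomial in $\vartheta$.

The estimators $\widehat\vartheta$ and $\widehat\eta=\widehat{\mathbb P}g_{\widehat\vartheta}$ are rational functions of finitely many estimated moments. By Assumptions 3.1(i) and 3.3(ii), these functions are uniformly Lipschitz near the population moments. The oracle quantities are the same functions of the sample moments. Theorem 3.1 therefore gives

$$\widehat\eta-\eta^*=o_P(n^{-1/2}),\qquad\widehat\vartheta-\vartheta_0=O_P(n^{-1/2}),$$

where $\vartheta_0$ is the population value. Its loading component is $b_j$, because $\mathbb EFu_j=0$.

The entries of $\widehat V$ are linear combinations, with consistently estimated coefficients, of sample means of monomials in $(Y,X_j,\widetilde F)$. By (6) and Chebyshev's inequality, $\widehat V-V=o_P(1)$. Likewise $V^*-V=o_P(1)$. This proves Theorem 3.3(i).

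Let $\Psi(\vartheta)=\mathbb Eg_\vartheta(Y,X_j,F)$. By Theorem 3.1 and Taylor expansion,

$$\widehat\eta=\mathbb P_n[R\psi]+\nabla\Psi(\vartheta_0)(\widehat\vartheta-\vartheta_0)+o_P(n^{-1/2}).$$

Note that $\mathbb E[R\mid F,X_j]$ equals $\tau$ plus a function of $F$, and that $\mathbb E[\psi\mid F]=0$ by Assumption 3.3(i). Hence $\mathbb E[R\psi]=\eta$.

Consider the entry $\mathbb E[R\zeta(F)(u_j^l-\lambda_l)]$ of $\Psi(\vartheta_0)$, where $\zeta$ is a monomial of degree at most $D-1$. Its derivatives are as follows.

- In the coefficients of $\mu$, the derivative is $-\mathbb E[\varphi_D(F)\zeta(F)(u_j^l-\lambda_l)]$. This is zero by Assumption 3.3(i).
- In $\lambda_l$, it is $-\mathbb E[R\zeta(F)]$. This is zero because $R$ is a projection residual.
- In $b$, it is $-l\,\mathbb E[R\zeta(F)Fu_j^{l-1}]$. The entries of $\zeta(F)F$ have degree at most $D$, so $\mathbb E[R\zeta(F)F]=0$. With $\lambda_0=1$, the derivative therefore equals $-l\,\mathbb E[\tau\zeta(F)F(u_j^{l-1}-\lambda_{l-1})]$.

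Thus $\|\nabla\Psi(\vartheta_0)\|\le C\|\tau\|_2$, and

$$\sqrt n(\widehat\eta-\eta)=\sqrt n(\mathbb P_n-\mathbb E)[R\psi]+O_P(\|\tau\|_2)+o_P(1).\tag{14}$$

The vector $R\psi$ has bounded moments and covariance $V-\eta\eta^\top$, where $\|\eta\|\le C\|\tau\|_2$ and $cI\preceq V\preceq CI$. Lyapunov's central limit theorem and Slutsky's lemma give Theorem 3.3(ii), and Theorem 3.2 is the case $\tau=0$. In general the right side of (14) is $O_P(1)$, which gives Theorem 3.3(iii). ∎

### C.3 Proofs of Corollary 3.4 and Proposition 3.5

*Corollary 3.4.* For each $D$, let $\varrho_{n,D}$ be the supremum, over the null laws, of the absolute difference between the rejection probability and $2^{-D}\alpha$. By Theorem 3.2, $\varrho_{n,D}\to0$. Choose $D_n\to\infty$ so slowly that $\sum_{D\le D_n}\varrho_{n,D}\to0$. A union bound gives the size statement.

Polynomials are dense in $L_2(F,u_j)$ when the support is bounded. Subtracting the conditional mean given $F$ is a contraction. By independence, it maps each polynomial into the span of the entries of $\psi$ for some $(p,D)$. These spans are therefore dense in $\{\alpha_0:\mathbb E[\alpha_0\mid F]=0\}$.

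Since $\tau_0$ is a nonzero element of this space, $\mathbb E[\tau_0\psi]\ne0$ for some fixed $p=D$. Theorem 3.3(iii) then completes the proof of (i).

For (ii), choose $\alpha_1$ in one of these spans, close to $\alpha_0$ in $L_2$. Under $H_0$, $R=\epsilon+\mathbb E[Y\mid F]-\mu(F)$, so

$$\|R\alpha_1-\epsilon\alpha_0\|_2\le C\|\alpha_1-\alpha_0\|_2+\|\alpha_1\|_\infty\|\mathbb E[Y\mid F]-\mu(F)\|_2 .$$

Now increase $D$ with $\alpha_1$ fixed. The last term tends to zero. ∎

*Proposition 3.5.* Given the first half of the sample, the added statistic has mean $A^2$, where $A=\|\widehat\Delta\|_{L_2(\mathbb P)}$, and variance at most $CM^2A^2/n$. If $\Delta=0$, then $A=o_P(\ell_n)$, and Markov's inequality gives the first claim. If $\|\Delta\|_2\ge3\ell_n$, then $A\ge2\ell_n$ with probability tending to one. Chebyshev's inequality then gives the second claim, because $n\ell_n^2\to\infty$. ∎

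### C.4 Proofs of Theorem 3.6 and Proposition 3.7

*Theorem 3.6(i).* In (5), the law of $(Y,X)$ is determined by $\operatorname{Cov}(X,Y)=B\gamma+\beta$ and $\operatorname{Var}(Y)$. Partition the support of $Bv$ into sets $\mathcal S_1\ni j$ and $\mathcal S_0$, each of size at most $s$. Consider

$$(\gamma,\beta)=\big(0,\ a(Bv)_{\mathcal S_1}\big)\qquad\text{and}\qquad(\gamma,\beta)=\big(av,\ -a(Bv)_{\mathcal S_0}\big),$$

where a subscript sets the other entries to zero. The first has $\beta_j=a$ and the second has $\beta_j=0$. Both have $B\gamma+\beta=a(Bv)_{\mathcal S_1}$. Taking $\sigma^2=3-\|\gamma\|^2-\|\beta\|^2$ in each case makes the variances equal.

*Theorem 3.6(ii), sufficiency.* Take $w_k\equiv1$ and $p=D=1$. Assumptions 3.1 and 3.3 hold. If $d/n\to\infty$, then (A) applies. If $d\to\infty$ and $\pi<1/2$, then (B) applies, with $\mathcal S$ the support of $\beta$. Here $\psi=u_j$, $\eta=\beta_j$ and $V=\sigma_Y^2+3\beta_j^2$. By Theorems 3.2 and 3.3(ii), rejecting for $\widehat T>z_{1-\alpha}$, with $\widehat{\mathbf c}=1$, attains oracle power.

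*Necessity.* If neither condition holds, then along a subsequence either $\pi\ge1/2$ and $d\le Cn$, or $d$ is constant.

In the first case, apply (i) with $v=1$ and amplitude $a/\sqrt n$, for a fixed $a\le C^{-1/2}$. The power is then at most $\alpha+o(1)$, which is below oracle power.

In the second case, let $\mathbf e_j$ be the $j$-th unit vector. Compare the alternative $(\gamma,\beta)=(0,an^{-1/2}\mathbf e_j)$ with the null $(an^{-1/2}/d,0)$. In each case choose $\sigma$ so that $\operatorname{Var}(Y\mid X)=2$. Then $\sigma_Y^2\to2$.

We have $\operatorname{Cov}(X)=I+\mathbf 1\mathbf 1^\top$, and $\mathbf e_j-\mathbf 1/d$ is orthogonal to $\mathbf 1$. So the two conditional means of $Y$ given $X$ differ by $an^{-1/2}(X_j-\operatorname{ave}_kX_k)$. Given the covariates, the log-likelihood ratio is $\mathcal N(-A_n^2/2,A_n^2)$ under the null and $\mathcal N(A_n^2/2,A_n^2)$ under the alternative, where $A_n^2\to a^2(1-1/d)/2$ in probability.

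By the Neyman–Pearson lemma, the limiting power is at most

$$\Phi\big(a\sqrt{(1-1/d)/2}-z_{1-\alpha}\big)<\Phi\big(a/\sqrt2-z_{1-\alpha}\big).\qquad∎$$

*Proposition 3.7.* Split $[0,1]$ into $L$ equal intervals, with $L$ even, and mark a uniformly chosen half of them. If $F$ lies in a marked interval, let $u_j$ be a random sign. Otherwise let $u_j=0$. Leave the other variables unchanged, and put $Y=u_j^2+\epsilon^*$.

For each marking, the marginal laws are the stated ones and $\mathbb E(u\mid F)=0$. Moreover $u_j^2$ is a function of $F$, so $H_0$ holds.

The $F_i$ fall in distinct intervals with probability at least $1-n^2/L$. On that event, their marks are sampled without replacement, and their joint law converges to that of independent fair bits as $L\to\infty$. So, for fixed $n$, the mixture of these null laws converges in total variation to the law of the sample under the alternative. The power is therefore at most $\alpha$. ∎
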